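# HOW MUCH OF THE COST VECTOR MUST AN AUDIT REVEAL? SHARP DELAY EXPONENTS UNDER ADAPTIVE LINEAR MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed predict-then-optimize model can be monitored for regret drift when audits reveal whole cost vectors, while error magnitudes alone can miss the drift entirely. We ask what fraction of a high-dimensional cost vector an audit needs. An audit sees the costs of the deployed items and makes $pn$ exact, adaptively chosen linear measurements of the other $n$ costs. For top-$r$ selection, we determine the minimax delay for detecting a rise $\Delta$ in mean regret. It scales as $\Delta^{-\theta+o(1)}$, where $\theta$ is an explicit function of $p$ and $r/\log(1/\Delta)$. For fixed $r$, every $p>1/2$ retains the complete-audit exponent $2$, and every $p<1/2$ gives $2(1-p)/p$. For large selections and for bipartite assignment, no $p<1$ gives polynomial delay. The lower bounds follow from a simulation theorem: bits can be encoded as bounded costs so that any $k$ adaptive real measurements are reproduced by reading $k+\varepsilon n$ bits.

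## 1 INTRODUCTION

An operator who acts on predicted costs usually learns what the chosen items cost. Regret, the quantity targeted by decision-focused learning (Elmachtoub & Grigas, 2022), also depends on the items that were passed over. Learning those costs takes quotes or probes, and only so many can be made before the round ends.

Anonymous (2026) analyzes two extremes. With complete audits at rate $B$, the E-REACT monitor detects a regret increase $\Delta$ in about $1/(B\Delta^2)$ rounds. With only the magnitude of a scalar error, detection can be impossible. We study how wide an audit must be to keep the first rate. The auditor may request any linear functional of the costs, such as a single entry, a signed residual, or the total cost of another decision. Answers have infinite precision, and each request may depend on earlier answers.

The closest statistical work concerns randomly erased entries. In lossy population recovery (Dvir et al., 2012), Polyanskiy et al. (2017) obtained the exponent $2\max\{1,(1-p)/p\}$, with related independent results by De et al. (2017). Jana et al. (2020) showed that the probability of a given count becomes much harder to estimate when that count is logarithmically large. Cohen & Kaplan (2011) estimated maxima from sampled entries. Our one-dimensional arguments use the three-lines bound and extremal function of Polyanskiy et al. and Jana et al. Other work treats decision-focused training with partial feedback (Benslimane et al., 2026), change detection from sketches (Cao et al., 2015), and adaptive sensing with noisy answers (Arias-Castro et al., 2013).

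These lower bounds do not cover exact adaptive measurements, which could plausibly do much better: one well-chosen sum might rule out many alternatives. Simulation theorems for linear queries are known over $\mathbb F_2$ (Chattopadhyay et al., 2023) and for a fixed Gaussian input law (Zhang & Sun, 2026). A sharp exponent needs a simulation that works for bounded costs, preserves the leading constant in the number of queries, and has error far below the regret signal.

**Contributions.** **(i) A simulation theorem.** We construct a simulation with all three properties. It transfers lower bounds from entry-by-entry reading to arbitrary adaptive linear measurements.

**(ii) The delay exponent for selection.** We determine the exponent for every measured fraction and every limiting ratio $r/\log(1/\Delta)$. Reading random entries attains it.

**(iii) A barrier for assignment.** Leaving any fixed fraction of the measurements unmade forces superpolynomial delay.

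## 2 AUDIT FRAMEWORK

**Decision and regret.** In each round, a frozen model maps a feature $x$ to a decision $w\in\mathcal W\subset\{0,1\}^{n+r}$ with $r$ ones. For a cost vector $c\in[0,1]^{n+r}$, put
$$\rho=c^\top w-\min_{w'\in\mathcal W}c^\top w',\qquad Y=\min\{\rho/R,1\},\qquad 0<R\le r.$$
The choice $R=r$ normalizes regret without clipping it. In *selection*, $\mathcal W$ consists of all $r$-subsets, and $r\le n$. In *assignment*, it consists of the $r\times r$ permutation matrices, and $n=r(r-1)$. The $n$ costs outside $w$ are called *counterfactual*.

**Audit width.** Rounds are audited independently with probability $B$. An audit reveals the $r$ deployed costs and answers $\lfloor pn\rfloor$ linear queries about the counterfactual costs. Queries may depend measurably on the past, on earlier answers in the round, and on random coins. An audit's *transcript* consists of its coins, queries and answers.

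**Alarm and delay.** A law of $(x,c)$ is null if $\mathbb EY\le\overline\mu_0$ and drifted if $\mathbb EY\ge\overline\mu_0+\Delta$. An alarm time $\tau$ is valid if $\mathbb P(\tau<\infty)\le\alpha$ on every i.i.d. null stream. Define
$$D^\star=\inf_{\text{valid monitors}}\ \sup\ \mathbb E(\tau-\nu)_+.$$
The supremum is over independent streams that switch from a null law to a drifted law after a round $\nu\in\{0,\dots,T-1\}$. Monitoring may continue past $T$.

**Asymptotic regime.** We fix $p,\overline\mu_0\in(0,1)$, write $L=\log(1/\Delta)$, and let $n\to\infty$ with
$$\log\log n=o(L),\qquad L=n^{o(1)},\qquad \log\max\{R,1\}=o(L).\tag{1}$$
This includes $\Delta=n^{-a}$ for every $a>0$. All bounds are uniform in $B$, $\alpha$ and $T$.

## 3 AUDIT WIDTH AND DETECTION DELAY

### 3.1 Why Aggregated Measurements Do Not Help

We encode a hidden set $S$ by making its members cheap and all other items more expensive. The gap between the two groups will supply the regret signal.

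**Theorem 1 (Simulation of adaptive linear measurements).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge1$, $\delta,\zeta\in(0,1/2)$, $n\ge C(N+\log(1/\delta))$, and*
$$\eta=\frac{\delta^{\varepsilon}}{C}\Big(\frac{\zeta}{N\log n}\Big)^{C}.$$
*For every $\iota\in(0,\eta)$ there are laws $Q_0$ on $[\eta,1]$ and $Q_1$ on $[0,\iota]\cup[\eta,1]$, with $Q_1([0,\iota])\ge1-\zeta$, for which the following holds.*

*Every randomized procedure making $k$ adaptive linear measurements of $c\in\mathbb R^n$ has a randomized simulator that asks at most $k+\varepsilon n$ questions of the form "is $i\in S$?". For every $S\subset[n]$ with $|S|\le N$, the simulator's output is within total variation $\delta$ of the transcript on $c\sim\bigotimes_iQ_{\mathbf 1\{i\in S\}}$.*

The proof gives each cost a random scale. The simulator reads a coordinate once it has appreciable leverage in the measured subspace. Leverages sum to at most $k$, and the random scales force almost all of them to be near zero or one, even under adaptive queries. Moment matching, as in Cai & Low (2011), hides the unread coordinates. The number of scales does not depend on the number of matched moments, which is why the gap loses only the factor $\delta^\varepsilon$.

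### 3.2 Detection Delay for Selection

Let $\lambda=\lambda(p)=(1-p)/p$ and $h(u)=\log\frac{1+u}{1-u}$. Define
$$\theta(p,\beta)=2\inf_{0<u<1}\big(1+\beta h(u)\big)\max\{1,\lambda/u\}.\tag{2}$$

**Theorem 2 (Width–delay characterization).** *Consider selection under (1), with $r/L\to\beta\in[0,\infty]$.*

*(i) Lower bound. If $\beta<\infty$, then*
$$D^\star\ge\Delta^{-\theta(p,\beta)+o(1)}\,\frac{\log(1/\alpha)}B.$$
*If $\beta=\infty$, this holds with any fixed number in place of $\theta$.*

*(ii) Matching upper bound. If $\beta<\infty$ and $R=r$, or if $\beta=0$ and $R$ is arbitrary, then*
$$D^\star\le\Delta^{-\theta(p,\beta)-o(1)}\,\frac{\log(eT/\alpha)}B.$$
*This bound is attained by reading a random subset of entries.*

*(iii) Above one half. If $r$ is fixed and $p>1/2$, then $D^\star\le C_{p,r}\log(eT/\alpha)/(B\Delta^2)$ for every $R$.*

Since $\theta(p,0)=2\max\{1,\lambda\}$, small selections have a threshold at half of the counterfactual vector. Table 1 evaluates the exponent.

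| | $p=1/4$ | $p=1/2$ | $p=3/4$ |
|---|---|---|---|
| $\beta=0$ | $6$ | $2$ | $2$ |
| $\beta=1$ | $\approx23.4$ | $\approx7.8$ | $\approx3.4$ |
| $\beta=\infty$ | $\infty$ | $\infty$ | $\infty$ |

Table 1: The exponent $\theta(p,\beta)$. Complete audits have exponent $2$.

The role of one half is visible when $r=1$. Read each alternative with probability $1/2$, and sort the clipped savings over the deployed item as $y_1\ge y_2\ge\cdots\ge0$. Then $2(y_1-y_2+y_3-\cdots)$ lies in $[0,2]$. It is unbiased for $Y$, because $\mathbb E(-1)^{\mathrm{Bin}(m,1/2)}=\mathbf 1\{m=0\}$.

### 3.3 Why Assignment Needs Nearly Complete Audits

**Theorem 3 (Superpolynomial delay for assignment).** *For assignment under (1), every fixed $p<1$ and $\vartheta>0$ satisfy $D^\star\ge\Delta^{-\vartheta}\log(1/\alpha)/B$ for all large $n$.*

The construction reserves a few indices as hubs. Using a cheap entry consumes a hub, so regret behaves as it does in a large selection problem.

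## 4 CONCLUSION

Audit width and audit frequency are not interchangeable. Complete audits at rate $pB$ use as many measurements on average as width-$p$ audits at rate $B$, and their delay exponent is always $2$. Narrow audits keep that exponent only when the selection is small and $p\ge1/2$.

One case remains unsharp. When clipping is active and $0<\beta<\infty$, we prove the lower bound (2) but no matching upper bound in general. The results are asymptotic, and the constants in Theorem 1 are large.

## REFERENCES

Anonymous. Monitoring and adapting deployed decision-focused models with sparse feedback. Under review at ICLR 2027, 2026.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

W. Benslimane, T. Ye, P. Van Hentenryck, and P. Grigas. Decision-focused on-policy learning for contextual linear optimization with partial feedback. arXiv:2606.01081, 2026.

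J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Y. Cao, A. Thompson, M. Wang, and Y. Xie. Sketching for sequential change-point detection. arXiv:1505.06770, 2015.

A. Chattopadhyay, N. Mande, S. Sanyal, and S. Sherif. Lifting to parity decision trees via stifling. *ITCS*, 2023.

E. Cohen and H. Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. arXiv:1109.1325, 2011.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv preprint, 2017.

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. *ITCS*, 2012.

A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68(1):9–26, 2022.

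S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. *COLT*, 2020.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

D. Zhang and H. Sun. Query complexity and noise sensitivity share a threshold in the binary perceptron. arXiv:2612.24697, 2026.

## A PROOFS

**Standing notation.** The *leverage* of coordinate $i$ in a subspace is $|Pe_i|^2$, where $P$ is the orthogonal projection onto it. Leverages increase with the subspace and sum to its dimension. We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a measure $\pi$ on the nonnegative integers, $\pi\mathrm{Bin}_p=\sum_m\pi(m)\mathrm{Bin}(m,p)$. Positive constants $C,c_0$ may change between lines and depend only on parameters held fixed.

### A.1 Auxiliary results

**Fact A.1 (restricted invertibility; Bourgain & Tzafriri, 1987).** *There is an absolute $c_0>0$ such that every matrix $X$ with $m$ unit columns has a set $H$ of at least $c_0m/\|X\|^2$ columns satisfying $X_H^\top X_H\succeq c_0I$.*

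For a deterministic adaptive procedure, let $M(y)$ be the query matrix along the answer sequence $y$. We may assume its rows are independent, by dropping redundant queries and appending new ones.

**Fact A.2 (freezing the queries).** *Let $W$ be a mixture of nondegenerate Gaussian vectors. The density of the answers at $y$, and the conditional law of $W$ and its mixing variables given $y$, are those obtained by measuring $W$ with the fixed matrix $M(y)$.*

For one Gaussian this follows from the chain rule, since each row is determined by the earlier answers. The general case follows by integration.

**Lemma A.3 (few coordinates have appreciable leverage).** *Let $1/\epsilon\ge2$ be an integer. There are $J,\Lambda_0,c_0$, depending only on $\epsilon$, for which the following holds. Let $\Lambda\ge\Lambda_0$, $A\ge2$ and $m\le n$. For $i\le m$, set*
$$c_i=\Lambda^{-\ell_i}V_i,\qquad V_i=2+U_i+G_i/A,$$
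*where $\ell_i\sim\mathrm{Unif}\{1,\dots,J\}$, $U_i\sim\mathrm{Unif}[0,1]$ and $G_i\sim\mathcal N(0,1)$ are independent. Let $M$ be the matrix of $k$ deterministic adaptive measurements of $c$, and let $D=\mathrm{diag}(\Lambda^{-\ell_i})$. With probability at least $1-3e^{-c_0n}$, at most $k+5\epsilon n$ coordinates have leverage above $1/\Lambda$ in the row space of $MD$.*

*Proof.* **Step 1 (the middle coordinates).** Take $J$ to be a multiple of $1/\epsilon$, and call the last $\epsilon J$ levels *deep*. Let $M_i$ be the columns of $M$. The covariance, projection and leverages are
$$\Sigma_\ell=MD^2M^\top,\qquad P=DM^\top\Sigma_\ell^{-1}MD,\qquad \tau_i=\Lambda^{-2\ell_i}M_i^\top\Sigma_\ell^{-1}M_i.$$
At most $k+2\epsilon n$ leverages exceed $1-\epsilon$. Except with probability $e^{-c_0n}$, at most $2\epsilon n$ coordinates have deep levels. Call $i$ *middle* if $\ell_i$ is not deep and $1/\Lambda<\tau_i\le1-\epsilon$.

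Except with probability $e^{-n}$, we have $y^\top\Sigma_\ell^{-1}y=|PV|^2\le|V|^2\le25n$. Call $(\ell,y)$ *bad* if $y^\top\Sigma_\ell^{-1}y\le25n$ and at least $\epsilon n$ coordinates are middle. It suffices to show $\mathbb P(\text{bad})\le e^{-n}$.

**Step 2 (a Gaussian reference).** The density of $V_i$ at $v$ is at most $\exp(-2\,\mathrm{dist}(v,[2,3])^2)\le e^9e^{-v^2/2}$. Replacing $V$ by a standard Gaussian and using Fact A.2 gives
$$\mathbb P(\text{bad})\le C^nJ^{-m}\int\sum_{\ell:(\ell,y)\text{ bad}}g_\ell(y)\,dy.\tag{3}$$
Here $C$ is absolute, $g_\ell(y)$ is the $\mathcal N(0,\Sigma_\ell)$ density formed with $M=M(y)$, and $\int g_\ell(y)\,dy=1$.

**Step 3 (moving coordinates to deep levels).** Fix a bad pair. The vectors $(I-P)e_i$ of its middle coordinates have squared norm at least $\epsilon$. After normalization, their matrix has squared operator norm at most $1/\epsilon$. Fact A.1 gives a set $H$ of at least $c_0\epsilon^2n$ middle coordinates with $(I-P)_{HH}\succeq\kappa I$, where $\kappa=c_0\epsilon$. Equivalently,
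$$\Sigma_{-H}:=\sum_{i\notin H}\Lambda^{-2\ell_i}M_iM_i^\top\succeq\kappa\Sigma_\ell.$$
Form $\ell'$ by giving the members of $H$ arbitrary deep levels. There are $(\epsilon J)^{|H|}$ choices. Each satisfies $\kappa\Sigma_\ell\preceq\Sigma_{\ell'}\preceq\Sigma_\ell$, and hence $g_{\ell'}(y)\ge e^{-13n/\kappa}g_\ell(y)$.

**Step 4 (the move is reversible).** The triple $(y,H,\ell')$ determines $\Sigma_{-H}$. For $i\in H$,
$$\Lambda^{-2\ell_i}M_i^\top\Sigma_{-H}^{-1}M_i\in[\tau_i,\tau_i/\kappa]\subset(1/\Lambda,1/\kappa].$$
If $\Lambda\ge1/\kappa$, only one integer $\ell_i$ satisfies this condition. Thus the triple determines $\ell$. There are at most $2^n$ sets $H$, so for every $y$,
$$(\epsilon J)^{c_0\epsilon^2n}\sum_{\ell:(\ell,y)\text{ bad}}g_\ell(y)\le2^ne^{13n/\kappa}\sum_{\ell'}g_{\ell'}(y).$$
Insert this into (3) and choose $J$ large in terms of $\epsilon$. □

**Lemma A.4 (two laws bound the delay).** *Let $a=\min\{\overline\mu_0,1-\overline\mu_0\}$. Fix a feature, and suppose two cost laws $P^0,P^1$ have means of $Y$ differing by $g\ge2\Delta/a$. If their transcripts satisfy $d_H^2\le\kappa$ under every audit, then*
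$$D^\star\ge\Big(\frac{ag}{2\Delta}\Big)^2\frac{\log(1/\alpha)}{B\kappa}.$$

*Proof.* Let $P^1$ have the larger mean. Put $t=2\Delta/(ag)$, $\overline P=(P^0+P^1)/2$ and $\widetilde P=\overline P+t(P^1-P^0)/2$. Their transcripts satisfy $\mathrm{KL}(\widetilde P\|\overline P)\le\chi^2(\widetilde P\|\overline P)\le t^2\kappa$.

Mix each of $\overline P,\widetilde P$, at weight $a$, with a fixed cost vector whose value of $Y$ is $y_*=(\overline\mu_0-a\mathbb E_{\overline P}Y)/(1-a)\in[0,1]$. Deployed costs $y_*R/r$ and counterfactual costs zero give such a vector. The means become $\overline\mu_0$ and $\overline\mu_0+\Delta$, and the divergence does not increase.

Take $\nu=0$. If $\mathbb E\tau<\infty$ under drift, an alarm occurs with probability one under drift and at most $\alpha$ under the null. Data processing and the stopped chain rule give $\log(1/\alpha)\le Bt^2\kappa\,\mathbb E\tau$. □

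**Lemma A.5 (counts that thinning conceals).** *Fix $p\in(0,1)$, $\gamma>0$ and $u\in(0,1]$. Put $b=\gamma(1-u^2)/2$ and $s=\gamma u-bh(u)$, with $s=\gamma$ if $u=1$. For large $L$, there are laws $\pi_0,\pi_1$ on $\{0,\dots,\lceil L^3\rceil\}$ and an integer $j=(b+o(1))L$, equal to zero if $u=1$, such that $\mu=\pi_1-\pi_0$ satisfies:*

*(a) $d_H^2(\pi_0\mathrm{Bin}_p,\pi_1\mathrm{Bin}_p)\le C\Delta^{2\gamma\lambda}$;*

*(b) $|\mu_j|\ge\Delta^{s+o(1)}$, and $|\mu_{j+d}|\le L^{2+d}|\mu_j|$ for all $d\ge1$;*

*(c) $\|\mu\|_1\ge c_0/L$.*

*Proof.* **Step 1 (construction).** We adapt the extremal function of Polyanskiy et al. (2017) and Jana et al. (2020). Let $a=1-1/L$ and
$$\Phi(z)=(1-z)\exp\Big(-\gamma L\,\frac{1+az}{1-az}\Big)=\sum_m\phi_mz^m.$$
Since $|\Phi|\le3$ on $|z|<1/a$, we have $|\phi_m|\le3a^m$. Also $\Phi(1)=0$. Therefore
$$\pi_0(m)=a^m/L,\qquad \pi_1(m)=(a^m+\phi_m/3)/L$$
are probability laws. Replacing $m$ by $\min\{m,\lceil L^3\rceil\}$ moves mass at most $2e^{-L^2}$ and preserves the three claims, so we verify them before truncation. Claim (c) follows from $|\Phi(-1)|\ge2e^{-\gamma}$.

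**Step 2 (thinning).** The law $\pi_0\mathrm{Bin}_p$ is geometric with ratio $a'=ap/\tilde p\le a$, where $\tilde p=1-a+ap$. The generating function of $\mu\mathrm{Bin}_p$ is $\Phi(1-p+pz)/(3L)$. Parseval's identity gives
$$\chi^2(\pi_1\mathrm{Bin}_p\|\pi_0\mathrm{Bin}_p)\le\sup_{|z|^2=1/a'}|\Phi(1-p+pz)|^2.$$
For these $z$, the point $v=a(1-p+pz)$ lies in the disk $|v-(1-\tilde p)|<\tilde p$. On that disk, $\mathrm{Re}\frac{1+v}{1-v}\ge\lambda(\tilde p)=\lambda-O(1/L)$. Since $d_H^2\le\chi^2$, claim (a) follows.

**Step 3 (a large coefficient).** If $u=1$, then $\phi_0=\Delta^\gamma$. Cauchy's estimate at radius $1/L$ gives $|\phi_d|\le C\phi_0L^d$, proving (b).

Otherwise let $x=(1-u)/(1+u)=e^{-h(u)}$. For $v\le0$, the maximum of $|\Phi|$ on $|z|=e^v$ occurs at $-e^v$, and its logarithm is $\gamma L\tanh(v/2)+O(1)$. At $v=\log x$, the main term has value $-\gamma uL$ and derivative $bL$. Cauchy's estimate at radii $x\exp(\pm L^{-1/2})$ yields
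$$|\phi_m|x^m\le C|\Phi(-x)|\exp\big(-|m-bL|/\sqrt L\big).\tag{4}$$
The left sides sum to at least $|\Phi(-x)|$. Hence some $j$ with $|j-bL|\le L^{2/3}$ satisfies $|\phi_j|x^j\ge|\Phi(-x)|/L$. This proves the first part of (b). By (4), $|\phi_{j+d}|\le CLx^{-d}|\phi_j|$, which proves the second. □

### A.2 Proof of Theorem 1 (simulation of adaptive linear measurements)

**Step 1 (the encoding).** Put $\epsilon=1/\lceil8/\varepsilon\rceil$, take $J$ from Lemma A.3, and let $q=\lceil16J/\varepsilon\rceil$. We may assume $\zeta\le\epsilon$ and $N\le\epsilon n$. For large constants $C_1$ and then $C_2$, set
$$A=\sqrt{2\log(16n/\delta)},\qquad K=C_1/\zeta,\qquad\Lambda=(C_2AKN^2)^4(8/\delta)^{8/q}.$$
With $V=2+U+G/A$ as in Lemma A.3, define two laws.

- $\Pi_0$ returns $V$ with probability $1-\zeta$. Otherwise it returns the *outlier* $Kb+V$, with $b$ uniform on $\{1,\dots,q+1\}$.
- $\Pi_1$ returns $\iota V$ with probability $1-\zeta$. Otherwise it returns $Kb+V$, where $b$ has probabilities $\omega_b$.

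Their moments agree through order $q$ if
$$\sum_b\Big(\omega_b-\frac1{q+1}\Big)\mathbb E(b+V/K)^d=\frac{1-\zeta}{\zeta}(1-\iota^d)\,\mathbb E(V/K)^d,\qquad 0\le d\le q.$$
The coefficient matrix is within $O(1/K)$ of a fixed invertible Vandermonde matrix. The right side is $O(1/C_1)$ and vanishes at $d=0$. For large $C_1$, the solution is a probability vector.

Let $c_i=\Lambda^{-\ell_i}W_i$, with independent uniform levels $\ell_i$ and independent $W_i\sim\Pi_{\mathbf 1\{i\in S\}}$. Define $Q_0,Q_1$ as the corresponding laws conditioned on $|G_i|\le A$. Then $V_i\in[1,4]$, and the required supports follow because $\Lambda^{-J}\ge\eta$ for large $C$. Conditioning changes the joint law by at most $\delta/8$, so we work with the unconditioned laws.

**Step 2 (the simulator).** The simulator draws the procedure's coins and the levels. Write the queries as rows $a_1,\dots,a_k$ acting on $W$. Let $f_F^t$ be the density of the first $t$ answers, given the coins and levels, when the hidden set is $F$. These densities are positive.

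The simulator keeps the set $F$ of members of $S$ found so far. Before answering query $t$, it repeats the following while possible: choose an unread coordinate with leverage above $1/\Lambda$ in
$$\mathcal V=\mathrm{span}\{a_1,\dots,a_t;\ e_i\ (i\in F)\},$$
read it, and update $F$. Ties are broken by index. Call the results $F_t$ and $\mathcal V_t$. It then draws $y_t$ with conditional density $f^t_{F_t}/f^{t-1}_{F_t}$.

Fix $S$, the coins and the levels. The set $F_t$ is a function of $y_{<t}$, so it is also defined along the true transcript. Steps 3–5 take probabilities under the true law. For $i\notin S$, write $W_i=X_i+G_i/A$, and let $G=(G_i)_{i\notin S}$.

**Step 3 (other coordinates can imitate an unread one).** Let $M_t$ have rows $a_1,\dots,a_t$, let $P$ project onto $\mathcal V_t$, and put $I=S\setminus F_t$. Members of $I$ are unread, so $\|P_{II}\|\le N/\Lambda\le1/2$. For $i\in I$, extend $(\mathrm{Id}-P_{II})^{-1}e_i$ by zeros and apply $\mathrm{Id}-P$. The resulting vector $z$ satisfies
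$$M_tz=0,\qquad z_{F_t}=0,\qquad z_I=e_i,\qquad |z|^2=[(\mathrm{Id}-P_{II})^{-1}]_{ii}\le1+2/\Lambda.$$
Thus $M_td=M_te_i$ has a solution supported on $S^c$ with $|d|^2\le2/\Lambda$. Let $d_i(t)$ be the shortest solution supported on $S^c$.

The vector $d_i(t)$ is determined by $y_{<t}$. Its projection onto the span of the first $t-1$ rows, restricted to $S^c$, is $d_i(t-1)$. Given $X_{S^c}$, $W_S$ and $y_{<t}$, the component of $G$ orthogonal to that span is standard Gaussian. Hence $\langle d_i(t),G\rangle$, held constant once $i\in F_t$, is a martingale with conditionally Gaussian increments and total conditional variance at most $2/\Lambda$. Its maximal absolute value exceeds $x$ with probability at most $2e^{-\Lambda x^2/4}$. Consequently,
$$\Xi=\Lambda^{-1/2}+\max_{t,\ i\in S\setminus F_t}|\langle d_i(t),G\rangle|$$
has sub-Gaussian norm at most $CN\Lambda^{-1/2}$.

**Step 4 (moment cancellation).** Fix $t$, $y_{\le t}$ and a set $F$ with $F_t\subset F\subset S$. For $v\in\mathbb R^S$, let
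$$d=\sum_{i\in S\setminus F}(v_i-W_i)d_i(t),\qquad \varphi(v)=\exp\big(A\langle d,G\rangle-A^2|d|^2/2\big).$$
With $M_t$ frozen, replacing $W_{S\setminus F}$ by $v_{S\setminus F}$ has the same effect on the answers as shifting $G$ by $Ad$. The likelihood ratio of that shift is $\varphi(v)$. Drawing $v$ from $\Pi_0^{\otimes S}$ produces hidden set $F$, while drawing it from $\Pi_1^{\otimes S}$ leaves the law unchanged. Fact A.2 therefore gives
$$\frac{f_F^t}{f_S^t}-1=\mathbb E\Big[\int\varphi\,d(\Pi_0^{\otimes S}-\Pi_1^{\otimes S})\ \Big|\ y_{\le t}\Big].\tag{5}$$
Given the mixing variables, the shift formula is an identity between Gaussian densities, so (5) holds at every $y_{\le t}$.

Put $Z=A\,\Xi\,\|v-W_S\|_1$. Then $|A\langle d,G\rangle|\le Z$ and $A^2|d|^2/2\le Z^2$. Hence $\varphi$ differs from its degree-$q$ Taylor polynomial at $W_S$ by at most $CZ^{q+1}e^{2Z}$. The polynomial cancels in (5), and so
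$$|f_F^t/f_S^t-1|\le\mathbb E[\Gamma\mid y_{\le t}],\qquad\Gamma=C\int Z^{q+1}e^{2Z}\,d(\Pi_0^{\otimes S}+\Pi_1^{\otimes S}).\tag{6}$$
The variable $\Gamma$ does not depend on $t$ or $F$.

Under either law for $v$, the variable $\|v-W_S\|_1$ has sub-Gaussian norm at most $CNK$. Thus $Z$ has subexponential norm at most $CAKN^2\Lambda^{-1/2}\le\Lambda^{-1/4}$. It follows that $\mathbb E\Gamma\le C\Lambda^{-(q+1)/4}$.

**Step 5 (accuracy).** Let $\xi=\sqrt{\mathbb E\Gamma}$. By Doob's inequality, with probability at least $1-\xi$, the bound in (6) is at most $\xi$ for all $t$. The simulated density divided by the true density equals
$$\frac{f^k_{F_k}}{f^k_S}\prod_{t=1}^{k-1}\frac{f^t_{F_t}}{f^t_{F_{t+1}}}.$$
At most $N$ factors in the product differ from one. On the preceding event, the ratio is therefore at least $(1-\xi)^{2N+1}$. The total variation distance is at most $(2N+2)\xi\le\Lambda^{-q/8}\le\delta/8$. This holds for all coins and levels, and hence jointly with them.

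**Step 6 (number of reads).** Return to the true law with random levels. Let $O$ consist of $S$ and all outliers. Except with probability $e^{-c_0n}$, we have $|O|\le3\epsilon n$.

Every coordinate read has leverage above $1/\Lambda$ in $\mathrm{span}\{a_1,\dots,a_k;\ e_i\ (i\in O)\}$. For a coordinate outside $O$, this is its leverage in the row space restricted to $O^c$. Conditionally on $O$ and its costs, Lemma A.3 applies to $O^c$. Thus at most $k+8\epsilon n\le k+\varepsilon n$ coordinates are read, except with probability $4e^{-c_0n}\le\delta/8$.

By Step 5, the simulator exceeds this allowance with probability at most $\delta/4$. Abort it just before it does so. The errors from Steps 1, 5 and 6 sum to less than $\delta$. □

### A.3 Proof of Theorem 2 (width–delay characterization)

#### Proof of part (i)

**Step 1 (two cost laws).** Fix $\gamma,u$ as in Lemma A.5, with $s<1$ and either $u=1$ or $b<\beta$. Fix a small $\varepsilon>0$, and put $p'=p+\varepsilon$ and $\lambda'=\lambda(p')$. Take $\pi_0,\pi_1,j$ from that lemma at $p'$. For large $n$, we have $j+1\le r$.

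Apply Theorem 1 with
$$N=\lceil L^3\rceil,\qquad\zeta=L^{-11},\qquad\delta=\Delta^{2\gamma\lambda'}.$$
By (1), $\eta\ge\Delta^{2\gamma\lambda\varepsilon+o(1)}$. Under $P^e$, for $e\in\{0,1\}$, throw $m\sim\pi_e$ balls independently and uniformly into the $n$ counterfactual coordinates. Let $S$ be the occupied set, and draw the costs from $Q_0,Q_1$. Give $i$ deployed items the cost
$$\eta_0=\eta\min\{R,1\}/(N+1)$$
and give the others cost zero. The integer $i\le j+1$ is chosen below.

**Step 2 (indistinguishability).** The simulator reads at most $n_1=\lfloor p'n\rfloor$ coordinates. Pad its reads to exactly $n_1$, and reveal the ball count at each. By exchangeability, these counts have the same law as the first $n_1$ counts. Their sum is $\mathrm{Bin}(m,n_1/n)$, and their law given the sum does not depend on $m$. The simulator's output is thus a randomized function of one $\mathrm{Bin}(m,p')$ variable. Lemma A.5(a) and Theorem 1 give, for every audit,
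$$d_H^2\le C\Delta^{2\gamma\lambda'}.\tag{7}$$

**Step 3 (the regret gap).** Let $Z\le m$ count the counterfactual costs that are at most $\iota$. Given the earlier balls, each ball fails to add a new such cost with probability at most $\zeta+N/n\le2\zeta$. Therefore
$$\mathbb P(m-Z\ge d\mid m)\le(2\zeta N)^d\le(4L^{-5})^d.$$
With Lemma A.5(b), this gives $P^1(Z=j)-P^0(Z=j)=(1+o(1))\mu_j$. We also have
$$\mathbf 1\{Z=j\}=2\min\{Z,j\}-\min\{Z,j-1\}-\min\{Z,j+1\}\tag{8}$$
for $j\ge1$, and $\mathbf 1\{Z=0\}=1-\min\{Z,1\}$. Hence, for some $i\le j+1$, the two means of $\min\{Z,i\}$ differ by at least $|\mu_j|/8$.

For $\iota<\eta_0$, regret is within $N\iota$ of $\eta_0\min\{Z,i\}$. It is at most $N\eta_0\le R$, so clipping is inactive. Taking $\iota$ sufficiently small and using (1), the means of $Y$ differ by at least $\Delta^{s+2\gamma\lambda\varepsilon+o(1)}$. For small $\varepsilon$, Lemma A.4 applies. Combining it with (7) and letting $\varepsilon\downarrow0$ proves the lower bound with exponent
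$$2(1+\gamma\lambda-s).\tag{9}$$

**Step 4 (optimization).** If $\beta=0$, take $u=1$ and let $\gamma\downarrow0$ or $\gamma\uparrow1$. This gives $2\max\{1,\lambda\}$.

If $0<\beta<\infty$, the function $\psi(u)=\beta\big(2u/(1-u^2)-h(u)\big)$ increases from zero to infinity on $(0,1)$. Let $\psi(u_0)=1$, and take
$$u=\min\{u_0,\lambda\},\qquad\gamma=2\beta/(1-u^2).$$
Then $b=\beta$ and $s=\psi(u)\le1$. If $u=\lambda$, expression (9) equals $2(1+\beta h(u))$. If $u=u_0$, it equals $2(1+\beta h(u))\lambda/u$. In either case it is at least $\theta(p,\beta)$. Approaching this $\gamma$ from below meets the strict conditions of Step 1.

If $\beta=\infty$, the construction for every finite $\beta'$ is available. Since $h(u)\ge2u$, we have $\theta(p,\beta')\ge4\beta'\lambda$, which is unbounded. □

#### Proof of parts (ii) and (iii)

**Step 1 (from an estimator to a monitor).** Suppose one audit yields $\widehat Y$ with $|\widehat Y|\le\overline Y$, where $\overline Y\ge1$, and with bias at most $\Delta/4$ for every $(w,c)$. Let $a=\Delta/(2\overline Y^2)$. Give each audited round the score
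$$a(\widehat Y-\overline\mu_0-\Delta/4)-a^2\overline Y^2/2,$$
and give other rounds score zero. Alarm when the sum from some starting round in $\{1,\dots,T\}$ reaches $\log(T/\alpha)$.

Under the null, Hoeffding's lemma makes each exponentiated sum a supermartingale. Ville's inequality and a union bound give validity. After the change, scores are at most one and have mean at least $B\Delta^2/(8\overline Y^2)$. Wald's identity gives
$$D^\star\le8(\overline Y/\Delta)^2\log(eT/\alpha)/B.\tag{10}$$

Our estimators sample each counterfactual entry independently with a fixed probability $p_1<p$. If the sample would exceed $pn$ entries, they read nothing and return zero. This adds bias at most $\overline Ye^{-c_0n}$, which is $o(\Delta)$ when $\overline Y=\Delta^{-O(1)}$. It therefore suffices to achieve bias $\Delta/8$ without the cap.

**Step 2 (inverting the thinning).** This step follows Polyanskiy et al. (2017) and Jana et al. (2020). Fix $u\in(0,1)$, $\delta>0$ and $j\le n$, and put $\omega=\min\{1,u/\lambda(p_1)\}$. We claim that some function $g_j$ satisfies
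$$\max_{m\le n}\big|\mathbb Eg_j(\mathrm{Bin}(m,p_1))-\mathbf 1\{m=j\}\big|\le\delta,\qquad |g_j|\le\overline g:=\delta\big(e^{jh(u)}/\delta\big)^{1/\omega}.\tag{11}$$

Let $\mu$ be a signed measure on $\{0,\dots,n\}$ with generating function $F$, and let $\mu'=\mu\mathrm{Bin}_{p_1}$. In the variable $v=(1+z)/(1-z)$, we have $|F|\le\|\mu\|_1$ on $\mathrm{Re}\,v\ge0$ and $|F|\le\|\mu'\|_1\le\|\mu\|_1$ on $\mathrm{Re}\,v\ge\lambda(p_1)$. The circle $|z|=e^{-h(u)}$ lies in $\mathrm{Re}\,v\ge u$. The three-lines theorem and Cauchy's estimate give
$$|\mu_j|\le e^{jh(u)}\|\mu\|_1^{1-\omega}\|\mu'\|_1^\omega\le\delta\|\mu\|_1+\overline g\|\mu'\|_1.$$
By the minimax theorem,
$$\min_{|g|\le\overline g}\ \max_{\|\mu\|_1\le1}\big(\mu_j-\langle g,\mu'\rangle\big)\le\delta,$$
which is (11).

**Step 3 (unclipped regret).** Let $n_{\rm in}(v)$ count deployed costs above $v$, and let $n_{\rm out}(v)$ count counterfactual costs at most $v$. The deployed cost is $\int_0^1n_{\rm in}$, and the optimal cost is $\int_0^1(n_{\rm in}-n_{\rm out})_+$. For $R=r$, it follows that
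$$Y=\frac1r\int_0^1\Big(n_{\rm in}(v)-\sum_{0\le j<n_{\rm in}(v)}\big(n_{\rm in}(v)-j\big)\mathbf 1\{n_{\rm out}(v)=j\}\Big)dv.$$
Replace each indicator by $g_j$ of the sampled count, with $\delta=\Delta/(8r)$. The bias is at most $\Delta/8$, and (11) gives
$$\overline Y/\Delta\le\Delta^{-(1+\beta h(u))/\omega-o(1)}.$$
Use (10), optimize $u$, and let $p_1\uparrow p$.

**Step 4 (arbitrary clipping).** Order the counterfactual items by cost, breaking ties by index. For an $r$-set $I$ of them, let $\varphi(I)\in[0,1]$ be the clipped regret when only $I$ and the deployed items are available. Let $m_I$ count the counterfactual items outside $I$ that precede its last member, and let $\widehat m_I$ count the sampled ones. Then $Y=\sum_I\varphi(I)\mathbf 1\{m_I=0\}$.

Fix $z\in(0,1)$ and put $p_2=p_1z/(1-p_1+p_1z)$. Take $g_0$ from (11) at rate $p_2$, and define
$$\widehat Y=p_1^{-r}\sum_{I\subset\text{sample}}\varphi(I)\,z^{\widehat m_I}g_0(\widehat m_I).$$
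The term for $I$ has expectation
$$\varphi(I)(1-p_1+p_1z)^{m_I}\,\mathbb Eg_0(\mathrm{Bin}(m_I,p_2)).$$
At most $\binom{m+r-1}{r-1}$ sets have $m_I=m$, and the same bound holds for sampled sets with $\widehat m_I=m$. Since $\sum_m\binom{m+r-1}{r-1}x^m=(1-x)^{-r}$,
$$|\mathbb E\widehat Y-Y|\le\delta\,(p_1(1-z))^{-r},\qquad|\widehat Y|\le\|g_0\|_\infty(p_1(1-z))^{-r}.$$

If $\beta=0$, take $\delta=\Delta(p_1(1-z))^r/8=\Delta^{1+o(1)}$. Then $\overline Y/\Delta\le\Delta^{-\max\{1,\lambda(p_2)/u\}-o(1)}$. Letting $u,z\uparrow1$ and $p_1\uparrow p$ completes part (ii).

If $p>1/2$, choose $p_1\in(1/2,p)$ and $z=\lambda(p_1)$, so that $p_2=1/2$. The choice $g_0(m)=(-1)^m$ has zero bias and gives $|\widehat Y|\le(2p_1-1)^{-r}$. Part (iii) follows from (10). □

### A.4 Proof of Theorem 3 (superpolynomial delay for assignment)

**Step 1 (the construction).** Relabel so that the deployed permutation is the identity. Fix $\gamma>0$, $p'=(1+p)/2$ and a small $\varepsilon<p'-p$. Take $\pi_0,\pi_1$ from Lemma A.5 at $p'$. Define $\lambda',N,\zeta,\delta$ as in Section A.3.

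Reserve $N+1$ indices, and designate $i$ of them as hubs. The off-diagonal entries between unreserved indices number $(1-o(1))n$. Apply Theorem 1 to these entries, define $\eta_0$ as before, and generate their costs by throwing $m\sim\pi_e$ balls.

Every diagonal entry, and every entry in a hub's row or column, costs $\eta_0$. All remaining entries cost one. The argument for (7) applies unchanged.

**Step 2 (regret counts usable hubs).** Relative to the identity, each cheap entry saves at most $\eta_0$. Hence $\rho\le N\eta_0\le R$. An entry of cost at least $\eta$ adds at least $N\eta_0$, so no improving permutation uses one.

View entries as directed arcs. Except with probability $O(N^2/r+N\zeta)=O(L^{-8})$, the $m$ balls produce cheap arcs with pairwise disjoint endpoints. On this event, each cheap arc in an improving permutation must be followed by an arc into a distinct hub. Conversely, any hub and any cheap arc form a three-cycle saving at least $\eta_0-\iota$. Thus $\rho$ is within $N\iota$ of $\eta_0\min\{m,i\}$. For sufficiently small $\iota$,
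$$\mathbb E_{P^e}\,\rho/\eta_0=\mathbb E_{\pi_e}\min\{m,i\}+O(L^{-5}).$$

**Step 3 (the delay).** By Lemma A.5(c), some $j\le N$ has $|\mu_j|\ge c_0L^{-4}$. Identity (8), or its counterpart for $j=0$, gives an $i\le N+1$ for which the means of $\rho/\eta_0$ differ by at least $c_0L^{-4}$. The means of $Y$ then differ by at least $\Delta^{2\gamma\lambda'\varepsilon+o(1)}$.

Lemma A.4 and (7), with $\varepsilon\downarrow0$, give the delay exponent $2+2\gamma\lambda'$. Since $\gamma$ is arbitrary, the theorem follows. □
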